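\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\mb}{\overline{\mu}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]

\title[Convergence of queues in interactive environment]{A Short Proof of Exponential Convergence for $M/M/1$ Queues in Interactive Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pang, Sarantsev, Belopolskaya and Suhov used coupling to obtain an explicit rate of convergence for an $M/M/1$ queue which interacts with its environment. We give a short direct proof of their theorem, including the identification of the limit. The environment is a non-explosive jump process with an invariant measure common to all queue lengths, or a reflected jump-diffusion in a bounded domain. As in their work, the arrival rates are bounded above by a constant smaller than the infimum of the service rates, and the environment of the empty queue can be coupled with a uniform exponential tail. The proof conditions on the first ring of a Poisson clock and bounds one weighted supremum. It gives all of their rates in the parameter range where their formula is valid, and in some cases larger ones.
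\end{abstract}

\maketitle

\section{Introduction}

In this paper we study how fast a single-server queue reaches equilibrium when the queue and its environment influence each other. Let $N(t)\in\ZZ_+$ be the queue length and $Z(t)\in D$ the state of the environment. The pair $X=(N,Z)$ is a Markov process on $E:=\ZZ_+\times D$ with generator
\begin{equation}\label{eq:gen}
\mathcal Lf(n,z)=\mathcal Mf(n,z)+\rho^{-n}(z)\,\mathcal A_nf(n,z).
\end{equation}
Here $\mathcal A_n$ acts on the variable $z$, the traffic intensity is $\rho=\lambda/\mu$, and
\[
\mathcal Mf(n,z)=\lambda(z)\bigl(f(n+1,z)-f(n,z)\bigr)+1_{\{n\ge1\}}\mu(z)\bigl(f(n-1,z)-f(n,z)\bigr).
\]

This model is due to Pang, Sarantsev, Belopolskaya and Suhov \cite{PSBS}. They treat jump environments and diffusive environments. If the operators $\mathcal A_n$ share an invariant measure $\nu$, the stationary distribution is
\begin{equation}\label{eq:pi}
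\pi(\{n\},\mathrm dz)=\Xi^{-1}\rho^n(z)\,\nu(\mathrm dz),\qquad \Xi:=\int_D\frac{\nu(\mathrm dz)}{1-\rho(z)},
\end{equation}
provided $\Xi<\infty$. Their main convergence theorem \cite[Theorem 4.1]{PSBS}, together with its version for jump environments \cite[Theorem 4.2]{PSBS}, gives an explicit exponential rate of convergence to $\pi$. It assumes that $\sup\lambda<\inf\mu$, that the environment of the empty queue can be coupled with a uniform exponential tail, and, in the diffusive case, that $D$ is bounded.

The proof in \cite{PSBS} runs two copies of $X$ below a dominating queue and tries to merge them in each idle period of that queue. It controls the busy periods by one supermartingale and the number of attempts by a geometric variable, and combines these bounds by optional stopping of a second supermartingale. The diffusive case of \eqref{eq:pi} is derived from the theory of martingale problems with singular terms \cite{KS}.

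We prove the same theorem with one copy of $X$, and with no hitting times or martingales. The idea is to follow the oscillation of $P^tf$ over the sets $\{0,\dots,n\}\times D$, where $P^t$ is the transition kernel of $X$. Conditioning on the first ring of a Poisson clock shows that a weighted supremum $K$ of these oscillations satisfies $K\le\alpha+rK$, with constants $\alpha$ and $r<1$. This is the whole convergence argument. For \eqref{eq:pi} we use a time change and detailed balance.

The rate formula in \cite{PSBS} needs a restriction on its parameters. The restriction appears in \cite[Lemma 5.1]{PSBS} but not in the statement of the theorem there. We state it explicitly and show that the theorem is false without it. The results of \cite{PSBS} which carry no rate (ergodicity under weaker assumptions, boundary measures, and domains varying with $n$) are neither used nor reproved here.

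\subsection{Literature review}
The closest work is \cite{PSBS}. From it we take the model, the comparison with constant rates, the idea of using mixing only when the queue is empty, and the interpolation by H\"older's inequality. Pang, Sarantsev and Suhov \cite{PSS} extend the coupling argument to birth--death processes. Otten, Krenzler, Daduna and Kruse \cite{OKDK} obtain product forms and Lyapunov criteria for related queues in discrete environments.

Our tools are classical. Contraction of the oscillation goes back to Dobrushin \cite{Dob}, and Zeifman \cite{Zei} used weighted norms to bound convergence rates of birth--death processes. Hairer and Mattingly \cite{HM} replaced the analysis of excursions in Harris' theorem by a contraction in a weighted seminorm, and our argument follows that example; see also Del Moral and Gerber \cite{DMG}. Their general theorems start from a contraction estimate on a sublevel set of a Lyapunov function. Such an estimate is not given in the present model, and we do not use these theorems. Uniformization and the time-change formula of Lemma~\ref{lem:time} are also standard.

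\subsection{Notation}
Let $\ZZ_+=\{0,1,\dots\}$ and $\norm{\sigma}_{\TV}=\sup_B|\sigma(B)|$. The integral of $f$ against $\sigma$ is $\langle\sigma,f\rangle$. We call $\{n\}\times D$ the \emph{level} $n$. For a bounded function $g$ on $E$, put
\[
E_n:=\{0,\dots,n\}\times D,\qquad \osc_ng:=\sup_{x,y\in E_n}|g(x)-g(y)|.
\]

\subsection{Organization of the paper}
Sections~\ref{sec:jump} and~\ref{sec:diff} define the two models and verify \eqref{eq:pi}. Section~\ref{sec:rate} contains the convergence theorems and their proofs. In Section~\ref{sec:app} we evaluate one integral and give the counterexample. Section~\ref{sec:end} compares the rates.

\section{The queue in a jump environment}\label{sec:jump}

Let $D$ be finite or countable, and let $\lambda,\mu:D\to(0,\infty)$ satisfy $\rho<1$. For each $n$, let $\mathcal A_n=(\tau_n(z,z'))$ be an irreducible generator matrix on $D$. Then \eqref{eq:gen} is an irreducible generator matrix on $E$.

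\begin{asmp}\label{as:jump}
The chain $X$ does not explode. There is a nonzero measure $\nu$ on $D$ such that $\Xi<\infty$ and $\sum_z\nu(z)\tau_n(z,z')=0$ for all $n$ and $z'$.
\end{asmp}

These are the standing assumptions of \cite[Section 2]{PSBS}, where non-explosion is implicit in taking $X$ to be well defined.

\begin{thm}\label{thm:jump}
Under Assumption~\ref{as:jump}, the measure \eqref{eq:pi} satisfies $\pi P^t=\pi$ for all $t\ge0$.
\end{thm}

\begin{proof}
The detailed balance relation
\begin{equation}\label{eq:db}
\rho^n(z)\lambda(z)=\rho^{n+1}(z)\mu(z)
\end{equation}
gives $\pi\mathcal M=0$. Also $\sum_z\pi(n,z)\rho^{-n}(z)\tau_n(z,z')=\Xi^{-1}\sum_z\nu(z)\tau_n(z,z')=0$. Hence $\pi\mathcal L=0$. For an irreducible non-explosive chain, a probability vector annihilated by the generator is stationary \cite[Theorems 3.5.3 and 3.5.5]{Nor}.
\end{proof}

\section{The queue in a diffusive environment}\label{sec:diff}

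\subsection{The joint process}
Let $D\subset\mathbb R^d$ be the closure of a bounded domain. Let $Y$ be a reflected jump-diffusion in $D$ with generator $\mathcal A$, as in \cite[Section 3.1]{PSBS}. We use only that $Y$ is a strong Markov process whose paths are right-continuous with left limits. Let $\lambda,\mu:D\to(0,\infty)$ be continuous with $\rho\le1$, and let $\mathcal A_n=\beta_n\mathcal A$ with constants $\beta_n>0$.

For a continuous function $w:D\to(0,\infty)$, define the time change $Y^w$ by
\[
\Gamma(s):=\int_0^sw(Y(u))\dd u,\qquad Y^w(\Gamma(s)):=Y(s).
\]
Since $D$ is compact, $w$ is bounded and bounded away from zero. Thus $Y^w$ is defined for all times. It is the Markov process with generator $w^{-1}\mathcal A$ and the same directions of reflection as $Y$; see \cite[Section 6.1]{EK}. The process $X$ with generator \eqref{eq:gen} is therefore as follows. On level $n$, the environment moves as $Y^{w_n}$ with $w_n:=\rho^n/\beta_n$, and $N$ jumps with the rates in $\mathcal M$.

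\begin{asmp}\label{as:diff}
The process $Y$ has a stationary distribution $\nu$, and $\Xi<\infty$.
\end{asmp}

\subsection{The invariant measure}

\begin{lemma}\label{lem:time}
If $\nu$ is a stationary distribution for $Y$, then $w(z)\nu(\mathrm dz)$ is invariant for $Y^w$.
\end{lemma}

\begin{proof}
Let $S_w^t$ be the kernel of $Y^w$, let $f:D\to[0,1]$ be measurable, and let $Y(0)\sim\nu$. The substitution $u=\Gamma(s)$ gives
\[
\int_0^Lw(Y(s))\bigl[f(Y^w(\Gamma(s)+t))-f(Y(s))\bigr]\dd s
=\int_0^{\Gamma(L)}\bigl[f(Y^w(u+t))-f(Y^w(u))\bigr]\dd u .
\]
The right-hand side telescopes and lies in $[-t,t]$. The path $Y^w(\Gamma(s)+\cdot)$ is the time change of $Y(s+\cdot)$. So, by the Markov property of $Y$ at time $s$, the left-hand side has mean $L\langle\nu,w(S_w^tf-f)\rangle$. Divide by $L$ and let $L\to\infty$.
\end{proof}

\begin{thm}\label{thm:diff}
Under Assumption~\ref{as:diff}, the measure \eqref{eq:pi} satisfies $\pi P^t=\pi$ for all $t\ge0$.
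\end{thm}

\begin{proof}
Let $S^t$ be the kernel on $E$ which keeps $n$ fixed and moves $z$ as $Y^{w_n}$. On level $n$, the measure $\pi$ is a multiple of $w_n\nu$, so $\pi S^t=\pi$ by Lemma~\ref{lem:time}. Put $q:=\max(\lambda+\mu)$. The Markov kernel $J:=I+q^{-1}\mathcal M$ satisfies $\pi J=\pi$ by \eqref{eq:db}.

The process $X$ follows $S$ and makes a $J$-step at each ring of an independent Poisson clock of rate $q$. Given the rings in $[0,t]$, its transition kernel is a finite product $S^{t_0}JS^{t_1}\cdots JS^{t_k}$. Every factor preserves $\pi$.
\end{proof}

\section{Explicit exponential rates}\label{sec:rate}

\subsection{Outline of the method}
We treat both models together, so Assumption~\ref{as:jump} or Assumption~\ref{as:diff} is in force throughout. Theorem~\ref{thm:main} is the theorem of \cite{PSBS}. We deduce it from Theorem~\ref{thm:strong}, whose condition is simpler and whose constant is explicit.

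Above level $0$, a downward step gains more weight than an upward step loses. On level $0$ there are no downward steps, and the mixing of the environment supplies the gain instead.

\subsection{Main statements}
Let $Q^t$ be the kernel on $D$ with generator $\mathcal A_0$. It describes the environment while the queue is empty.

\begin{asmp}\label{as:mix}
There are $\alpha>1$ and $\gamma>0$ with the following property. For any $z,z'\in D$, two processes with kernel $Q^t$, started at $z$ and $z'$, can be coupled so that they agree from a time $\zeta$ onwards, where $\mathbb P(\zeta\ge t)\le\alpha e^{-\gamma t}$ for all $t\ge0$.
\end{asmp}

\begin{asmp}\label{as:rates}
There are constants $\lb$ and $\mb$ with $\lambda(z)\le\lb<\mb\le\mu(z)$ for all $z\in D$.
\end{asmp}

We use Assumption~\ref{as:mix} only through its consequence
\begin{equation}\label{eq:h}
\norm{Q^t(z,\cdot)-Q^t(z',\cdot)}_{\TV}\le h(t):=\min(1,\alpha e^{-\gamma t}).
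\end{equation}
Put $c^*:=(\mb/\lb)^{1/2}$ and $m(c):=\lb+\mb-\lb c-\mb/c$. For $0\le a<\lb+\gamma$, put
\begin{equation}\label{eq:theta}
\theta(a):=\frac{a\gamma\,\alpha^{(a-\lb)/\gamma}}{(a-\lb)(\lb+\gamma-a)}+\frac{\lb}{\lb-a},
\qquad p:=\frac{\gamma\,\alpha^{-\lb/\gamma}}{\lb+\gamma}.
\end{equation}
At $a=\lb$, the function $\theta$ is defined by continuity.

\begin{thm}[{\cite[Theorems 4.1 and 4.2]{PSBS}}]\label{thm:main}
Let Assumptions~\ref{as:mix} and~\ref{as:rates} hold. Let $c\in(1,c^*)$ and $\varepsilon\in(0,1)$ satisfy $m(c)<\lb+\gamma$ and
\begin{equation}\label{eq:cond}
c\,\theta(m(c))<(1-p)^{-\varepsilon/(1-\varepsilon)}.
\end{equation}
Put $\varkappa:=(1-\varepsilon)m(c)$. Then there is a constant $C$ such that
\[
\norm{P^t((n,z),\cdot)-\pi}_{\TV}\le C(1+c^n)e^{-\varkappa t},\qquad (n,z)\in E,\quad t\ge0.
\]
In particular, $\pi$ is the only stationary distribution.
\end{thm}

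Since $m(1)=0$ and $\theta(0)=1$, for every $\varepsilon$ the conditions hold when $c$ is close to $1$. To state the second theorem, define
\[
\varphi(a):=\int_0^\infty\lb\,e^{(a-\lb)s}h(s)\dd s .
\]
This integral is finite exactly when $a<\lb+\gamma$.

\begin{thm}\label{thm:strong}
Let \eqref{eq:h} and Assumption~\ref{as:rates} hold. Let $b\in(1,c^*]$ and $\varkappa>0$ satisfy
\begin{equation}\label{eq:cond2}
\varkappa<m(b)\qquad\text{and}\qquad b\,\varphi(\varkappa)<1 .
\end{equation}
Then $r:=\max\bigl\{b\varphi(\varkappa),\,(\lb b+\mb/b)/(\lb+\mb-\varkappa)\bigr\}$ is less than $1$, and
\[
\norm{P^t((n,z),\cdot)-\pi}_{\TV}\le\frac{2\alpha}{1-r}\,b^ne^{-\varkappa t},\qquad (n,z)\in E,\quad t\ge0.
\]
\end{thm}

\subsection{On the assumptions}
Assumption~\ref{as:mix} stands for Assumptions 4.1 and 4.3 of \cite{PSBS}. In the diffusive case, the proof there takes $\beta_0=1$, so that $\mathcal A_0=\mathcal A$. In that case Assumption~\ref{as:diff} is automatic: by \eqref{eq:h}, $Q^t(z,\cdot)$ is Cauchy in total variation and its limit is stationary, while Assumption~\ref{as:rates} gives $\Xi<\infty$.

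The inequality $m(c)<\lb+\gamma$ is the restriction mentioned in the introduction. At $a=\lb+\gamma$ the formula for $\theta$ has a pole, and beyond it the formula is negative, so that \eqref{eq:cond} holds trivially. Section~\ref{sec:counter} shows that the conclusion can then fail.

\subsection{Proof of Theorem~\ref{thm:strong}}
The two conditions in \eqref{eq:cond2} say that the two numbers defining $r$ are less than $1$. The second condition also forces $\varkappa<\lb+\gamma$. Fix a measurable $f:E\to[0,1]$ and write $u_t:=P^tf$.

\smallskip

{\it Step 1. The first ring.} Take two independent Poisson clocks, an arrival clock of rate $\lb$ and a service clock of rate $\mb$. When they ring, update the state by the Markov kernels
\[
Ug(n,z):=\frac{\lambda(z)}{\lb}\,g(n+1,z)+\Bigl(1-\frac{\lambda(z)}{\lb}\Bigr)g(n,z),
\qquad Vg(n,z):=g(\max(n-1,0),z),
\]
respectively. Between rings, let the environment move as in \eqref{eq:gen}, and let further services occur at rate $\mu(z)-\mb\ge0$ while $n\ge1$. The total arrival and service rates are $\lambda(z)$ and $\mu(z)$, so this process is $X$.

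Let $G^t$ be the kernel of the motion between rings. This motion does not explode, since $X$ follows it up to an independent exponential time. Conditioning on the first ring of either clock gives
\begin{equation}\label{eq:first}
u_t=e^{-(\lb+\mb)t}G^tf+\int_0^te^{-(\lb+\mb)s}\,G^s\bigl(\lb Uu_{t-s}+\mb Vu_{t-s}\bigr)\dd s .
\end{equation}
On level $0$ services have no effect, and $G^s$ acts as $Q^s$. There we condition on the first ring of the arrival clock alone:
\begin{equation}\label{eq:zero}
u_t=e^{-\lb t}G^tf+\int_0^t\lb e^{-\lb s}\,G^sUu_{t-s}\dd s\qquad\text{on }E_0 .
\end{equation}

\smallskip

{\it Step 2. Oscillations.} A Markov kernel which takes $E_n$ into $E_k$ turns $g$ into a function whose oscillation on $E_n$ is at most $\osc_kg$. The queue never grows under $G^s$, grows by at most one under $U$, and shrinks by one under $V$ unless it is empty. Hence
\begin{equation}\label{eq:osc}
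\osc_nG^sg\le\osc_ng,\qquad \osc_nUg\le\osc_{n+1}g,\qquad \osc_nVg\le\osc_{n-1}g,
\end{equation}
the last one for $n\ge1$. On level $0$, the bound \eqref{eq:h} improves the first inequality to
\begin{equation}\label{eq:osc0}
\osc_0G^sg\le h(s)\osc_0g .
\end{equation}

\smallskip

{\it Step 3. The weighted supremum.} Fix $L>0$ and put
\[
K:=\sup\bigl\{b^{-n}e^{\varkappa t}\osc_nu_t:\ n\in\ZZ_+,\ 0\le t\le L\bigr\}.
\]
Since $0\le u_t\le1$, we have $K\le e^{\varkappa L}<\infty$. Let $t\le L$. For $n\ge1$, \eqref{eq:first} and \eqref{eq:osc} give
\begin{align*}
\osc_nu_t&\le e^{-(\lb+\mb)t}+\int_0^te^{-(\lb+\mb)s}\bigl(\lb b^{n+1}+\mb b^{n-1}\bigr)Ke^{-\varkappa(t-s)}\dd s\\
&\le\Bigl(1+\frac{\lb b+\mb/b}{\lb+\mb-\varkappa}\,K\Bigr)b^ne^{-\varkappa t}.
\end{align*}
For $n=0$, \eqref{eq:zero}, \eqref{eq:osc0} and \eqref{eq:osc} give
\[
\osc_0u_t\le e^{-\lb t}h(t)+\int_0^t\lb e^{-\lb s}h(s)\,bKe^{-\varkappa(t-s)}\dd s
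\le\bigl(\alpha+b\varphi(\varkappa)K\bigr)e^{-\varkappa t}.
\]
Thus $K\le\alpha+rK$, that is, $K\le\alpha/(1-r)$. As $L$ was arbitrary,
\begin{equation}\label{eq:key}
\osc_nu_t\le\frac{\alpha}{1-r}\,b^ne^{-\varkappa t},\qquad n\in\ZZ_+,\quad t\ge0 .
\end{equation}

\smallskip

{\it Step 4. Comparison with $\pi$.} By \eqref{eq:key},
\[
|u_t(n,z)-u_t(k,z')|\le\frac{\alpha}{1-r}\,b^{n+k}e^{-\varkappa t}.
\]
Integrate over $(k,z')$ with respect to $\pi$. We have $\langle\pi,u_t\rangle=\langle\pi,f\rangle$ by Theorem~\ref{thm:jump} or~\ref{thm:diff}. Under $\pi$, given $z'$, the variable $k$ is geometric with ratio $\rho=\rho(z')$. Since $b\le c^*\le\rho^{-1/2}$, the conditional mean of $b^k$ is
\[
\frac{1-\rho}{1-b\rho}\le\frac{1-\rho}{1-\sqrt\rho}=1+\sqrt\rho\le2 .
\]
Hence $|u_t(n,z)-\langle\pi,f\rangle|\le2\alpha(1-r)^{-1}b^ne^{-\varkappa t}$. Take the supremum over $f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
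Put $b:=c^{1-\varepsilon}$. We check \eqref{eq:cond2}. The function $s\mapsto m(c^s)$ is strictly concave and vanishes at $0$, so $m(b)>(1-\varepsilon)m(c)=\varkappa$. By Lemma~\ref{lem:int} below, $\varphi(0)=1-p$ and $\varphi(m(c))\le\theta(m(c))$. H\"older's inequality and \eqref{eq:cond} now give
\[
b\,\varphi(\varkappa)\le c^{1-\varepsilon}\varphi(m(c))^{1-\varepsilon}\varphi(0)^{\varepsilon}
\le\bigl(c\,\theta(m(c))\bigr)^{1-\varepsilon}(1-p)^{\varepsilon}<1 .
\]
So Theorem~\ref{thm:strong} applies, and $b^n\le1+c^n$. Uniqueness of $\pi$ follows from convergence at every starting point. \qed

\section{Appendix}\label{sec:app}

\subsection{Evaluation of $\varphi$}
The following computation is a shorter form of the one in \cite[Lemma 5.1]{PSBS}.

\begin{lemma}\label{lem:int}
We have $\varphi(0)=1-p$, and $\varphi(a)\le\theta(a)$ for $0\le a<\lb+\gamma$.
\end{lemma}

\begin{proof}
By continuity we may assume $a\ne\lb$. Put $\omega:=\alpha^{(a-\lb)/\gamma}$. Splitting the integral at $s=\gamma^{-1}\ln\alpha$ gives
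\begin{equation}\label{eq:phi}
\varphi(a)=\frac{\lb(\omega-1)}{a-\lb}+\frac{\lb\omega}{\lb+\gamma-a}
=\frac{\lb\gamma\,\omega}{(a-\lb)(\lb+\gamma-a)}+\frac{\lb}{\lb-a}.
\end{equation}
Hence $\theta(a)-\varphi(a)=\gamma\omega/(\lb+\gamma-a)>0$. At $a=0$ this reads $1-\varphi(0)=p$.
\end{proof}

\subsection{The restriction on $m(c)$ cannot be dropped}\label{sec:counter}
Let $Y$ be reflected Brownian motion on $[0,1]$, and let $\lambda\equiv\lb$, $\mu\equiv\mb$ and $\beta_n=\rho^n$. Then $Z$ is a reflected Brownian motion whatever the queue does, and its law under $\pi$ is uniform. Two copies driven by the same Brownian motion have merged by the time the lower one reaches $1$. So Assumption~\ref{as:mix} holds with $\alpha$ and $\gamma$ independent of $\mb$.

The first cosine eigenfunction $g$ has mean zero and satisfies $|g|\le1=g(0)$ and $Q^tg=e^{-\delta t}g$, where $\delta>0$ is an absolute constant. Therefore
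\[
\norm{P^t((0,0),\cdot)-\pi}_{\TV}\ge\tfrac12e^{-\delta t}.
\]
Take $c=2$ and $\varepsilon=1/2$. Choose $\mb$ so large that $c^*>2$ and $m(2)=\mb/2-\lb$ exceeds both $\lb+\gamma$ and $2\delta$. Both terms in the formula for $\theta(m(2))$ are then negative, so \eqref{eq:cond} holds. But $\varkappa=m(2)/2>\delta$ is not a rate of convergence.

\section{Concluding remarks}\label{sec:end}

Theorem~\ref{thm:strong} can give strictly larger rates than Theorem~\ref{thm:main}. Suppose that $c^*\varphi(m(c^*))\le1$, which is true for large $\gamma$ when $\alpha$, $\lb$ and $\mb$ are fixed. Then $b=c^*$ gives every rate below
\[
m(c^*)=\bigl(\mb^{1/2}-\lb^{1/2}\bigr)^2,
\]
the classical rate of the $M/M/1$ queue with parameters $\lb$ and $\mb$. The rates allowed by \eqref{eq:cond} stay away from this value. Indeed, approaching it requires $\varepsilon\to0$ and $c\to c^*$. The right-hand side of \eqref{eq:cond} then tends to $1$, while the left-hand side is at least $c$, because \eqref{eq:phi} gives $\theta(a)=1+a\varphi(a)/\lb\ge1$.

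The uniformity of \eqref{eq:h} in the starting points is used in \eqref{eq:osc0}. Environments which mix at a speed depending on the starting point are not covered by this proof.

\end{document}
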